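# How Many Updates per Round Does Online Frank-Wolfe Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth and strongly convex losses with interior minimizers, Wan, Zhang and Song (2023) bound the dynamic regret of online Frank-Wolfe (OFW) by $O(V_T+1)$ with one update per round, and by $O(\min\{P_T^*,S_T^*,V_T\}+1)$ with many. Here $V_T$ is the function variation, and $P_T^*$ and $S_T^*$ are the path length and squared path length of the minimizers. We determine how many updates the second bound requires. Let $\kappa$ be the condition number, and let $\rho$ be the ratio of the outer and inner radii of the constraint set around the minimizers. First, we show that the answer is $(1+o(1))\kappa\rho^2\ln\kappa$ as $\kappa,\rho\to\infty$. With fewer updates, two quadratics with the *same* minimizer can force linear regret. Second, one update guarantees $O(P_T^*+1)$ regret if and only if $1/\kappa+1/\rho\ge1$, and for $\kappa\ge7$ every deterministic step-size rule needs $\Omega(\rho^2)$ updates. Finally, we show that one extra vector of memory removes the obstruction. A variant with error feedback attains the second bound with one gradient and one linear optimization per round, and attains $O(P_T^*+1)$ without strong convexity.

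## 1 Introduction

In online convex optimization, a player chooses points $x_1,\dots,x_T$ in a compact convex set $\mathcal K$ and pays $f_t(x_t)$, where the convex loss $f_t$ is revealed after $x_t$ is chosen. When the environment changes, performance is measured by the dynamic regret
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad x_t^*\in\arg\min_{x\in\mathcal K}f_t(x).$$
It is usually bounded in terms of
$$P_T^*=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad S_T^*=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|^2,\qquad V_T=\sum_{t=2}^T\max_{x\in\mathcal K}|f_t(x)-f_{t-1}(x)|.$$
When projection onto $\mathcal K$ is expensive, online Frank-Wolfe (Hazan and Kale, 2012) replaces it by a Frank-Wolfe (FW) iteration, which needs one linear optimization.

Wan, Zhang and Song (2023) analyze OFW with a line search rule. For smooth and strongly convex losses with interior minimizers, they obtain $O(V_T+1)$ regret from one iteration per round. To obtain
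$$\mathrm{Reg}_T=O(\min\{P_T^*,S_T^*,V_T\}+1),\tag{1}$$
they use on the order of $\kappa\rho^2\ln\kappa$ iterations per round, where $\kappa$ and $\rho$ measure the conditioning of the losses and of the set (see Section 3.1). This number is independent of $T$, but it can be very large. On the $\ell_1$ ball, for instance, $\rho^2$ is at least the dimension.

One might suspect that the extra iterations only serve the proof. A single FW iteration already shrinks the optimality gap by a constant factor, and projected gradient descent achieves (1) with one step per round. This raises the question of how many iterations OFW really needs.

We show that it needs essentially all of them. The threshold is $\kappa\rho^2\ln\kappa$, including the logarithm and the leading constant. Below it, the regret can be linear even though the minimizer never moves. The reason is that an FW iteration can decrease the loss while moving away from the minimizer. We construct a set on which this effect compounds across many scales.

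We also find exactly when one iteration suffices. Lastly, we give a modified algorithm for which one iteration always suffices. Table 1 summarizes the results.

**Table 1.** Smooth and strongly convex losses with interior minimizers. All lower bounds hold with $P_T^*=S_T^*=0$.

| Reference | Rule | Iterations per round | Dynamic regret |
|---|---|---|---|
| Wan et al. (2023) | line search | $1$ | $O(V_T+1)$ |
| Wan et al. (2023) | line search | order $\kappa\rho^2\ln\kappa$ | (1) |
| Theorem 1 | line search | $\ge\kappa\rho^2\ln\kappa$ | (1) |
| Theorem 2 | line search | $\le(1-o(1))\kappa\rho^2\ln\kappa$ | $\Omega(T)$ |
| Theorem 3 | line search | $1$ | (1) if $\frac1\kappa+\frac1\rho>1$; $\Omega(T)$ if $\frac1\kappa+\frac1\rho<1$ |
| Theorem 4 | any step sizes | $\le\rho^2/25-1$ | $\Omega(T)$ if $\kappa\ge7$ |
| Theorem 5 | error feedback | $1$ | (1) |

## 2 Related Work

### 2.1 Dynamic Regret with Projections

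Path-length bounds go back to Zinkevich (2003). Online gradient descent attains $O(P_T^*+1)$ for smooth convex losses whose gradients vanish at the minimizers (Yang et al., 2016), and for smooth and strongly convex losses (Mokhtari et al., 2016). Zhang et al. (2017) introduce $S_T^*$ and take several gradient steps per round. Zhao and Zhang (2021) prove (1) for that method.

### 2.2 Dynamic Regret without Projections

Kalhan et al. (2021) bound the dynamic regret of OFW by function and gradient variations. Wan et al. (2023), the work closest to ours, improve these bounds and prove (1), but give no lower bound on the number of iterations. Wang et al. (2023) obtain $O(T^{3/4}(1+P_T)^{1/4})$ against arbitrary comparators of path length $P_T$. Weibel et al. (2026) and Aggarwal (2026) show that $T^{3/4}$ is the optimal dimension-free static regret for Lipschitz losses with one oracle call per round. Those lower bounds reflect a shortage of oracle calls. Ours reflect an instability of the update, since Theorem 5 succeeds with one call.

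### 2.3 Discussions

Linear convergence of FW to an interior minimizer is classical (Guélat and Marcotte, 1986; Garber and Hazan, 2015). For a fixed convex objective, FW iterates can fail to converge (Bolte et al., 2022), although their values do converge. O'Donoghue (2026) finds cycles for a heavy-ball variant. Neither example involves changing losses.

We borrow several ideas.

- Theorem 1 is the argument of Wan et al. (2023) with sharper constants. It parallels dwell-time bounds for switched systems (Morse, 1996).
- The limit process in Section 4.2 is matching pursuit, whose relation to FW is described by Locatello et al. (2017).
- Theorem 4(b) adapts the sparsity argument of Jaggi (2013).
- Error feedback is the standard remedy for biased gradient compression (Stich et al., 2018; Karimireddy et al., 2019). We add a reset, which acts as an infeasible projection in the sense of Garber and Kretzu (2022).

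## 3 Main Results

We first sharpen the known upper bound and state a matching lower bound. We then turn to methods with a single update per round.

### 3.1 Revisiting Multiple Updates

Norms are Euclidean, and losses are convex and continuously differentiable on $\mathcal K$.

**Assumption 1.** For all $t$ and $x,y\in\mathcal K$, $\;f_t(y)\le f_t(x)+\langle\nabla f_t(x),y-x\rangle+\frac\alpha2\|y-x\|^2$.

**Assumption 2.** For all $t$ and $x,y\in\mathcal K$, $\;f_t(y)\ge f_t(x)+\langle\nabla f_t(x),y-x\rangle+\frac\beta2\|y-x\|^2$, where $\beta>0$.

**Assumption 3.** For all $t$, $\;B(x_t^*,r)\subseteq\mathcal K\subseteq B(x_t^*,R)$, where $r>0$.

Set $\kappa=\alpha/\beta$ and $\rho=R/r$. Adding the strong convexity inequalities of $f_t$ and $f_{t-1}$ at their minimizers gives $S_T^*\le2V_T/\beta$. Also $S_T^*\le RP_T^*$. Hence **any $O(S_T^*+1)$ bound implies (1)**.

> **Algorithm 1: OFW with $K$ updates and damping $\lambda\in(0,1]$**
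>
> Start from any $x_1\in\mathcal K$. In round $t$, set $x=x_t$ and repeat $K$ times:
> 1. Compute $g=\nabla f_t(x)$ and $v\in\arg\min_{y\in\mathcal K}\langle g,y\rangle$.
> 2. Set $\sigma=\min\left\{1,\frac{\langle g,x-v\rangle}{\alpha\|x-v\|^2}\right\}$, with $\sigma=0$ if $g=0$.
> 3. Replace $x$ by $x+\lambda\sigma(v-x)$.
>
> Then set $x_{t+1}=x$.

With $\lambda=1$, this is the method of Wan et al. (2023). We take $\lambda=1$ except in Theorem 3. The oracle returns an extreme point, and ties may be broken by any deterministic rule.

The first lemma is standard.

**Lemma 1.** *Under Assumptions 1 and 3, for each $x\in\mathcal K$ there is a symmetric matrix $0\preceq H\preceq\alpha I$ with $\nabla f_t(x)=H(x-x_t^*)$. Under Assumption 2, one can also require $H\succeq\beta I$.*

The second describes one iteration.

**Lemma 2.** *Under Assumptions 1–3, normalize $f=f_t$ so that $\alpha=1$, $x_t^*=0$ and $f(0)=0$. Let $x\ne0$ and $u=(x-v)/\|x-v\|$. Then the next iterate is $x^+=x-\lambda\langle g,u\rangle u$, and $\langle g,u\rangle\ge\|x\|/(\kappa\rho)$. If $\lambda=1$, then*
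$$f(x^+)\le\Big(1-\frac1{\kappa\rho^2}\Big)f(x).$$

**Theorem 1.** *Under Assumptions 1–3, let $K\ge\max\{1,\kappa\rho^2\ln\kappa\}$. Then $\omega=\sqrt\kappa\,(1-1/(\kappa\rho^2))^{K/2}<1$, and Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\frac{\alpha(R^2+S_T^*)}{2(1-\omega)^2}.$$

**Remark.** The proof looks wasteful. It pays a factor $\kappa$ to pass between distances and function values, and it charges the slowest possible rate to every iteration. We show next that both losses can occur together.

### 3.2 A Matching Lower Bound

**Theorem 2.** *There are absolute constants $C$ and $m_0>e^C$ such that the following holds. Suppose that $m=\min\{\kappa,\rho\}\ge m_0$ and*
$$1\le K\le\Big(1-\frac C{\ln m}\Big)\kappa\rho^2\ln\kappa.$$
*Then there are a set $\mathcal K$ of dimension $O(1+\ln\kappa/\ln\rho)$, an initial point, and an infinite loss sequence satisfying Assumptions 1–3 on which Algorithm 1 has $\mathrm{Reg}_T=\Omega(T)$. The sequence uses only two quadratics, both minimized at the origin.*

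**Remark.** The constant in $\Omega(T)$ depends on $\kappa$, $\rho$ and $K$. By Theorems 1 and 2, the least $K$ that guarantees (1) is $(1+o(1))\kappa\rho^2\ln\kappa$, however $\kappa$ and $\rho$ tend to infinity. Dimension five suffices when $\kappa\le\rho^2$. Letting $\kappa\to\infty$ shows that, without strong convexity, no finite $K$ guarantees a path-length bound. These instances have $V_T=\Theta(T)$, so they are consistent with the $O(V_T+1)$ bound.

### 3.3 Online Frank-Wolfe with a Single Update

For $K=1$, the boundary can be found exactly.

**Theorem 3.** *Consider Algorithm 1 with $K=1$ under Assumptions 1–3, and let $\chi=\frac{\kappa-1}{\kappa+1-\lambda}$.*

*(a) If $\rho\chi<1$, then (1) holds.*

*(b) If $\rho\chi\le1$, then $\mathrm{Reg}_T\le2\alpha\kappa\rho R(R+P_T^*)/\lambda$.*

*(c) If $\rho\chi>1$, there is a planar instance with two alternating quadratics and a common minimizer on which the iterates have period two and $\mathrm{Reg}_T=\Omega(T)$.*

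**Remark.** For $\lambda=1$, OFW guarantees $O(P_T^*+1)$ regret exactly when
$$\frac\beta\alpha+\frac rR\ge1.$$
Strong convexity of the set does not prevent the failure. For every $\kappa>1$, the proof also gives a cycle on a Euclidean disk with an off-center minimizer.

Damping enlarges the stable region, up to $\rho<(\kappa+1)/(\kappa-1)$. Beyond this boundary, no choice of step sizes helps.

**Theorem 4.** *In each case below, there are a set and an initial point such that every deterministic player of the stated form has $\mathrm{Reg}_T=\Omega(T)$ on some sequence satisfying Assumptions 1–3 with $P_T^*=0$.*

*(a) $\rho(\kappa-1)>\kappa+1$, and $x_{t+1}\in\mathrm{conv}\{x_1,v_1,\dots,v_t\}$, where $v_t$ is the oracle's answer to $\nabla f_t(x_t)$.*

*(b) $\kappa\ge7$, $\rho\ge5\sqrt{K+1}$, and $x_{t+1}$ is obtained from $x_t$ by $K$ FW iterations on $f_t$ with arbitrary step sizes in $[0,1]$.*

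### 3.4 Online Frank-Wolfe with Error Feedback

By Lemma 2, an FW iteration keeps one component of the gradient step and discards the rest. The adversary exploits the discarded part, so we carry it over to the next round. Let $D$ be an upper bound on the diameter of $\mathcal K$.

> **Algorithm 2: OFW with error feedback**
>
> Set $\eta=r^2/(8\alpha D^2)$ and $\xi_1=0$, and take any $x_1\in\mathcal K$. In round $t$:
> 1. Compute $p_t=\xi_t-\eta\nabla f_t(x_t)$ and $v_t\in\arg\max_{y\in\mathcal K}\langle p_t,y\rangle$.
> 2. If $\langle p_t,v_t-x_t\rangle\le r\|p_t\|$, *reset*: $x_{t+1}=x_t$ and $\xi_{t+1}=0$.
> 3. Otherwise, set $\sigma_t=\min\{1,\langle p_t,v_t-x_t\rangle/\|v_t-x_t\|^2\}$, $\;x_{t+1}=x_t+\sigma_t(v_t-x_t)$ and $\xi_{t+1}=p_t-\sigma_t(v_t-x_t)$.

**Theorem 5.** *Under Assumptions 1 and 3, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le8\alpha(D/r)^2(D^2+4DP_T^*).$$
*If Assumption 2 also holds, then $\mathrm{Reg}_T\le2^{10}\alpha\kappa^2(D/r)^4(D^2+S_T^*)$, and hence (1) holds.*

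**Remark.** Algorithm 2 does not need to know $\beta$. Its first bound is a projection-free counterpart of the result of Yang et al. (2016). The price for using one oracle call is a regret constant that is polynomial in $D/r$, and in $\kappa$ for the second bound.

## 4 Theoretical Analysis

This section proves Lemma 2 and Theorems 1 and 2. The other proofs are in the appendix.

### 4.1 Proofs of Lemma 2 and Theorem 1

Since $B(0,r)\subseteq\mathcal K$, we have $\langle g,-v\rangle\ge r\|g\|$. Lemma 1 gives $\langle g,x\rangle\ge\|g\|^2>0$. Therefore
$$\|x-v\|\ge\frac{\langle g,x-v\rangle}{\|g\|}\ge\|g\|+r,\qquad\frac{\langle g,x-v\rangle}{\|x-v\|^2}\le\frac{\|g\|}{\|g\|+r}<1.\tag{2}$$
So $\sigma$ is never truncated, which gives the formula for $x^+$.

Strong convexity gives $\langle g,x\rangle\ge f(x)+\frac\beta2\|x\|^2\ge\sqrt{2\beta f(x)}\,\|x\|$, and thus also $\|g\|\ge\sqrt{2\beta f(x)}$. Consequently,
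$$\langle g,u\rangle\ge\sqrt{2\beta f(x)}\,\frac{\|x\|+r}{\|x\|+R}\ge\frac{\sqrt{2\beta f(x)}}\rho\ge\frac{\|x\|}{\kappa\rho}.$$
For $\lambda=1$, smoothness gives $f(x^+)\le f(x)-\frac12\langle g,u\rangle^2$. This proves Lemma 2.

Since $\frac\beta2\|x\|^2\le f(x)\le\frac12\|x\|^2$, any $k$ iterations on one loss multiply the distance to its minimizer by at most
$$\sqrt\kappa\,\big(1-1/(\kappa\rho^2)\big)^{k/2}.\tag{3}$$
This factor is below $1$ when $k\ge\max\{1,\kappa\rho^2\ln\kappa\}$.

Next, for nonnegative numbers $\phi_t$ and $\omega\in[0,1)$,
$$\phi_{t+1}\le\omega\phi_t+\|x_{t+1}^*-x_t^*\|\ \text{ for all }t\quad\Longrightarrow\quad\sum_{t=1}^T\phi_t^2\le\frac{\phi_1^2+S_T^*}{(1-\omega)^2}.\tag{4}$$
This follows by summing $\phi_{t+1}^2\le\omega\phi_t^2+\|x_{t+1}^*-x_t^*\|^2/(1-\omega)$. Taking $\phi_t=\|x_t-x_t^*\|$ and using $\mathrm{Reg}_T\le\frac\alpha2\sum_t\phi_t^2$ proves Theorem 1. ∎

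### 4.2 The Hard Instance

The error starts in a coordinate of curvature $1$. The set makes FW pass it along a chain of ever flatter coordinates, amplifying it at each link. It reaches curvature $1/\kappa$ enlarged by almost $\sqrt\kappa$, and then decays at the slowest rate that Lemma 2 allows. Before the decay cancels the gain, the adversary switches losses.

Let $\alpha=1$, $\beta=1/\kappa$, and
$$n=\max\Big\{2,\Big\lceil\frac{\ln\kappa}{\ln\rho}\Big\rceil\Big\},\quad q=\kappa^{-1/n},\quad\delta=4\sqrt q,\quad r=\frac1{\rho-1},\quad R=1+r,\quad\theta=(1+\delta)r.$$
Then $1/\rho\le q\le m^{-1/2}$, $\;r\le2q$, and $n\le2\ln\kappa/\ln m$. By taking $m_0$ large, we may assume that $\delta$ is below any fixed absolute constant. In this section, $O(\cdot)$ hides only absolute constants.

We work in $\mathbb R^{2n+1}$, with coordinates $j\in\mathbb Z/2n\mathbb Z$ and one further coordinate $w$. Let $\mathcal K$ be the convex hull of $B(0,r)$ and the points
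$$a_j=\frac{5r}4\Big(\frac{e_{j+1}}\delta-e_j\Big)\ \ (j\in\mathbb Z/2n\mathbb Z),\qquad b_j=e_w-\theta e_j\ \ (j\in\{0,n\}),\qquad c=-e_w.$$
These points have norm at most $R$, so Assumption 3 holds at the origin with $R/r=\rho$.

Let $H$ be diagonal, with $H_{jj}=q^j$ for $0\le j\le n$ and all other diagonal entries equal to $1$. Put $F(z)=\frac12\langle z,Hz\rangle$ and $g=Hz$.

Near the origin, the FW direction $v-z$ is close to $v$. This motivates the following **limit process**. Among $-rg/\|g\|$ and the points listed above, choose any $v$ with the largest *score* $\langle-g,v\rangle$, and move to $z+\langle-g,v\rangle v/\|v\|^2$. The possible moves are:

| Move | Score | Change in $z$ |
|---|---|---|
| ball | $r\lVert g\rVert$ | $-g$ |
| $a_j$ | $\frac{5r}4(g_j-g_{j+1}/\delta)$ | $\frac{\delta g_j-g_{j+1}}{1+\delta^2}(e_{j+1}-\delta e_j)$ |
| $b_j$ | $\theta g_j-g_w$ | $\frac{\theta g_j-g_w}{1+\theta^2}(e_w-\theta e_j)$ |
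| $c$ | $g_w$ | $-z_we_w$ |

Define the cones $\mathcal C_j=\{z\ge0:\|z-z_je_j\|\le qz_j\}$.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $z^0,z^1,\dots$ be any run of the limit process with $z^0\in\mathcal C_0$ and $z^0_0=1$. Then the run never reaches $0$, and for all $k\ge C_1n\kappa\rho^2$,*
$$\|z^k-z^k_ne_n\|\le0.8\,q\,z^k_n,\tag{5}$$
$$\ln z_n^k\ge\frac12\ln\kappa-C_1n-(1+C_1\delta)\frac k{2\kappa\rho^2}.\tag{6}$$

### 4.3 Proof of Lemma 3

Call $a_j$ and $b_j$ the *$j$-moves*. Call a nonzero state *$j$-aligned* if $\|g-g_je_j\|\le0.8g_j$.

Suppose that $z\ge0$. A $j$-move must score at least as much as the ball, so it requires
$$g_j\ge0.8\|g\|,\qquad\text{and hence}\qquad\|g-g_je_j\|\le0.75g_j.\tag{7}$$
The move lowers $z_j$ by at most a fraction $\delta^2$, and raises one other entry of $g$ by at most $\delta g_j$. The resulting state is therefore nonnegative and $j$-aligned. Ball moves and $c$ also preserve nonnegativity, and $c$ preserves alignment. By (7), a $j$-aligned state admits no $i$-move with $i\ne j$. We conclude:

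> (★) From a $j$-aligned state until the next ball move, only $j$-moves and $c$ occur, and the state stays $j$-aligned.

For $0\le j\le n$, define the *mass* $\mu_j=\delta^jz_j$. Then $g_j=\nu^j\mu_j$, where $\nu=q/\delta=\delta/16$. For $j<n$, the move $a_j$ transfers mass from $j$ to $j+1$ without loss. A ball move multiplies $\mu_j$ by $1-q^j$.

**Phase 1: before the first ball move.** The initial state is $0$-aligned. Until a ball move or $b_0$ first occurs, only $a_0$ and $c$ are used, so $\mu_0+\mu_1\ge1$. At that first occurrence, the score of $a_0$ is at most $\theta\|g\|$, and $\|g\|\le\mu_0+\nu\mu_1+q$. Thus
$$\frac54\Big(\mu_0-\frac{\mu_1}{16}\Big)\le(1+\delta)(\mu_0+\nu\mu_1+q).$$
If $\mu_1<1/2$, then $\mu_0>1/2$, and this inequality gives $\frac18\le\frac5{128}+O(\delta)$, which is false. So $\mu_1\ge1/2$. By (★), this remains true up to the first ball move.

**Phase 2: from the first ball move to the first $n$-move.** The first ball move zeroes every coordinate except $z_1,\dots,z_n$. By (7), those coordinates stay zero during this phase, and only ball moves and $a_1,\dots,a_{n-1}$ occur.

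Let $M=\mu_1+\dots+\mu_n$ and $N_j=\lceil q^{1/2-j}\rceil$. For $0\le j\le n$, let *checkpoint $j$* be the state just before ball move number $1+N_1+\dots+N_j$, and let $M_j$ be the value of $M$ there. We claim that every checkpoint $j$ reached before the first $n$-move satisfies
$$\sum_{i=j+1}^n\mu_i\ge M_j/2>0.\tag{8}$$
For $j=0$, this holds with $M_0\ge1/2$. Suppose that it holds at checkpoint $j-1$.

The sum $\mu_j+\dots+\mu_n$ is not decreased by transfers, and it loses at most a fraction $q^j$ per ball move. Since $N_jq^j\le2\sqrt q\le1/3$, we have
$$M\ge M_{j-1}/3\tag{9}$$
up to checkpoint $j$ or the end of the phase, whichever comes first.

For $i<j$, the sum $\mu_1+\dots+\mu_i$ is not increased by transfers, and it loses at least a fraction $q^i$ per ball move. So at checkpoint $j$, for $1\le l<j$,
$$\mu_{j-l}\le3M_j\exp(-q^{1/2-l})\le q^{3l}M_j\le\nu^{3l}M_j.$$
The middle step uses $3e^{-y}\le y^{-6}$ for the large number $y=q^{-l/2}\le q^{1/2-l}$. It follows that
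$$\sum_{i<j}\mu_i\le\nu M_j,\qquad\sum_{i<j}g_i\le\nu^{j+1}M_j.$$
Also, the entries of $g$ with index above $j$ sum to at most $\nu^{j+1}M_j$.

The next move is a ball move, so the ball scores at least as much as $a_j$:
$$\frac54\Big(g_j-\frac{g_{j+1}}\delta\Big)\le\|g\|\le g_j+2\nu^{j+1}M_j.$$
Rearranging and dividing by $\nu^j$ gives $\mu_j\le(5/16+8\nu)M_j$. The mass above $j$ is therefore at least $(11/16-9\nu)M_j\ge M_j/2$, which proves (8).

For $j=n$, statement (8) is impossible. So checkpoint $n$ is not reached before the first $n$-move, and (9) gives $M\ge3^{-n}/2$ throughout Phase 2.

We can now bound the duration of Phases 1 and 2. In both,
$$F(z)\ge\frac12\sum_{j=0}^n16^{-j}\mu_j^2\ge e^{-O(n)}.$$
On the other hand, $F(z^0)\le1$, and each move lowers $F$ by at least
$$\frac{\langle g,v\rangle^2}{2\|v\|^2}\ge\frac{\|g\|^2}{2\rho^2}\ge\frac{F(z)}{\kappa\rho^2}.$$
Hence the first $n$-move is made from a state $z^{k_1}$ with $k_1=O(n\kappa\rho^2)$. There, (7) gives $\mu_i\le\nu^{n-i}\mu_n$, so $\mu_n\ge M/2$ and
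$$z_n^{k_1}\ge\tfrac14(3\delta)^{-n}=\tfrac14\,12^{-n}\sqrt\kappa.\tag{10}$$

**Phase 3: from time $k_1$ on.** Ball moves preserve $n$-alignment, because $q^n$ is the smallest diagonal entry of $H$. By (★), the state is now $n$-aligned forever, and only ball moves, $a_n$, $b_n$ and $c$ occur. All other diagonal entries of $H$ are at least $q^{n-1}$, so alignment implies (5).

The coordinate $z_n$ is now positive and nonincreasing. A ball move or $a_n$ multiplies it by at least $1-\beta$. The move $b_n$ multiplies it by at least $1-\theta^2\beta$, and $c$ leaves it unchanged. Fix $k\ge k_1$ and set $\Lambda=\ln(z_n^{k_1}/z_n^k)$. We count the moves between times $k_1$ and $k$, writing $J$ for the number of ball moves.

*Moves $b_n$.* Such a move requires $g_w\le(\theta-r)g_n=\delta rg_n$. From $g_w=0$, it raises $g_w$ to $\theta'$ times the old $g_n$, where $\theta'=\theta/(1+\theta^2)>\delta r$. Ball moves and $c$ reset $g_w$ to zero, which is also its value at time $k_1$. By induction, at all times
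$$g_w=0\quad\text{or}\quad g_w\ge\theta'g_n,\tag{11}$$
and $b_n$ occurs only in the first case. Two moves $b_n$ are thus never consecutive, so there are at most $(k+1)/2$ of them.

*Moves $a_n$.* Such a move requires $g_{n+1}\le\delta g_n/5$. It raises $g_{n+1}$ into the interval $(\delta g_n/5,\delta g_n]$, with $g_n$ evaluated before the move. Only a ball move lowers $g_{n+1}$, and it resets it to zero. So any two moves $a_n$ are separated by a ball move, and there are at most $J+1$ of them.

*Ball moves.* Let $U^2=g_1^2+\dots+g_{n-1}^2$. A ball move scores at least as much as $b_n$ and $c$. With (11), this gives $r\|g\|\ge\theta'g_n$ and $g_w\le r\|g\|$. Since $r\le\delta^2$,
$$U^2+g_{n+1}^2=\|g\|^2-g_w^2-g_n^2\ge\Big((1-r^2)\frac{(1+\delta)^2}{(1+\theta^2)^2}-1\Big)g_n^2\ge\delta g_n^2.$$
So every ball move has $g_{n+1}\ge3\delta g_n$ or $U\ge3\delta g_n$.

- In the first case, a move $a_n$ has occurred since the previous ball move, and $g_n$ has dropped by a factor of at least $3$ since just before that move $a_n$. These time intervals are disjoint, so this case occurs at most $\Lambda$ times.
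- For the second case, note that $U\le g_n$ at time $k_1$. Only ball moves change $U$, and each multiplies it by at most $\exp(-q^{n-1})$. If this case occurs after $i$ ball moves of Phase 3, then $\exp(-iq^{n-1})\ge\delta e^{-\Lambda}$.

Together these give $J\le\Lambda+1+q\kappa(\Lambda+\ln(1/\delta))$, and hence $\beta J\le2q\Lambda+O(1)$. Adding up the losses in $\ln z_n$ and using $\theta=(1+O(\delta))/\rho$, we get
$$\Lambda\le\frac{k+1}2\cdot\frac{\theta^2\beta}{1-\theta^2\beta}+2\beta(2J+1)\le(1+O(\delta))\frac k{2\kappa\rho^2}+8q\Lambda+O(1).$$
Solving for $\Lambda$ and combining with (10) proves (6). ∎

### 4.4 Proof of Theorem 2

Write $\bar K=\kappa\rho^2\ln\kappa$ and $N_{\max}=(1-C/\ln m)\bar K$. Since $n\le2\ln\kappa/\ln m$ and $\delta=O(1/\ln m)$, we can fix $C$ so that the right side of (6) is at least $1$ for all $k\le N_{\max}$. We then take $m_0$ so large that $N_{\max}\ge2\bar K/3$ and $\bar K/3\ge C_1n\kappa\rho^2$.

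Let $N$ be the largest multiple of $K$ not exceeding $N_{\max}$. Then $N\ge N_{\max}/2\ge\bar K/3$. By Lemma 3, there is $\varepsilon\in(0,1)$ such that every run in that lemma satisfies (5) at $k=N$ and $k=3N$, and
$$z_n^N\ge2,\qquad z_n^{3N}\ge2\varepsilon.\tag{12}$$

For small $s>0$, define $F_s$ by changing $H_{ww}$ to $1-\sqrt s$. This function is still $1$-smooth and $\beta$-strongly convex. We now transfer (12) to the actual algorithm.

**Claim.** *For all sufficiently small $s$, let $y^0\in\mathcal C_0$ satisfy $0<\|y^0\|\le\sqrt\kappa\,s$. Then, however ties are broken, the FW iterates $y^k$ on $F_s$ satisfy*
$$y^N,\,y^{3N}\in\mathcal C_n,\qquad\|y^N\|\ge\|y^0\|,\qquad\|y^{3N}\|\ge\varepsilon\|y^0\|.$$

By (3), all iterates have norm at most $\kappa s$. We first check that they stay nonnegative. Let $y\ge0$, $g=\nabla F_s(y)$, and $y^+=(1-\sigma)y+\sigma v$. Only the coordinates where $v$ is negative need attention.

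- If $v=-rg/\|g\|$, then $v\ge-ry/\|g\|$ coordinatewise. By (2), $\sigma(1+r/\|g\|)\le1$, so $y^+\ge0$.
- If $v$ is $a_j$ or $b_j$, then $y_j\ge g_j\ge0.8\|g\|$ as in (7). By Lemma 2, $y_j$ changes by at most $\|g\|\,|u_j|$, and $|u_j|\le2\delta$ for small $s$.
- If $v=c$, then $g_w\ge r\|g\|$ and $\|y-v\|\ge1+y_w$. So, for small $s$, the coordinate $y_w$ decreases by
$$\sigma(1+y_w)\le g_w+\langle g,y\rangle\le(1+\kappa s/r)(1-\sqrt s)\,y_w\le y_w.$$

Now suppose that the claim fails along a sequence $s\to0$. Divide each failing trajectory by its initial coordinate $y_0^0$, and pass to a subsequence on which the rescaled initial points converge.

We show by induction on $k\le3N$ that, along further subsequences, the rescaled iterates converge to a run of the limit process. At step $k$, the limit $z^k$ is nonzero by Lemma 3. Pass to a subsequence on which the oracle's answer has a fixed type. Scores are continuous and positively homogeneous in $g$, so this type has maximal score at $z^k$. The answers converge to the corresponding point $v$. Since the unscaled iterates tend to $0$, we have $u\to-v/\|v\|$. The formula in Lemma 2 therefore converges to the move of the limit process.

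The limiting run has $\|z^0\|<2$. By (5) and (12), it satisfies the norm inequality defining $\mathcal C_n$ and both lower bounds of the claim strictly. The same inequalities then hold far along the subsequence. Together with nonnegativity, this is a contradiction, and the claim follows.

**The loss sequence.** Fix such an $s\le r/\kappa$. The shift $j\mapsto j+n$ preserves $\mathcal K$ and exchanges $\mathcal C_0$ and $\mathcal C_n$. Let $F_s'$ be the shifted copy of $F_s$.

Start at $x_1=se_0$ and divide time into epochs. Each epoch begins at a point $y\in\mathcal C_0\cup\mathcal C_n$ with $\varepsilon s\le\|y\|\le\sqrt\kappa\,s$. Its loss is $F_s$ if $y\in\mathcal C_0$, and $F_s'$ otherwise.

- If $\|y\|\le s$, the epoch lasts $N/K$ rounds. By the claim and (3), the final norm lies in $[\|y\|,\sqrt\kappa\|y\|]$.
- If $\|y\|>s$, the epoch lasts $3N/K$ rounds. By the claim, (3) and $3N\ge\bar K$, the final norm lies in $[\varepsilon\|y\|,\|y\|]$.

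In both cases the epoch ends in the other cone, with norm in $[\varepsilon s,\sqrt\kappa\,s]$. The construction thus continues forever. The algorithm is deterministic, so the sequence can be fixed in advance. The first round of each epoch contributes at least $\beta\varepsilon^2s^2/2$ to the regret, and therefore
$$\mathrm{Reg}_T\ge\frac{\beta\varepsilon^2s^2K}{6N}\,T.\qquad∎$$

## 5 Conclusion and Future Work

OFW with line search needs $(1+o(1))\kappa\rho^2\ln\kappa$ updates per round to guarantee a path-length bound, and one update is enough exactly when $1/\kappa+1/\rho\ge1$. With error feedback, one update is enough for all $\kappa$ and $\rho$.

Three questions remain. First, our instance has growing dimension when $\kappa$ is superpolynomial in $\rho$, and we do not know the threshold in fixed dimension in that regime. Second, for arbitrary step sizes we have proved only that $\Omega(\rho^2)$ updates are needed, and the dependence on $\kappa$ is open. Third, the powers of $\kappa$ and $D/r$ in Theorem 5 may be improvable.

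## Appendix A. Proof of Lemma 1

Take $\beta=0$ if Assumption 2 is not imposed. The functions $f_t-\frac\beta2\|\cdot\|^2$ and $\frac\alpha2\|\cdot\|^2-f_t$ are convex on $\mathcal K$. If $x$ is an interior point, then fine mollifications of $f_t$ have Hessians between $\beta I$ and $\alpha I$ along the segment $[x_t^*,x]$. Average the Hessian over the segment and take a convergent subsequence as the mollification vanishes. This gives $\nabla f_t(x)-\nabla f_t(x_t^*)=H(x-x_t^*)$, and $\nabla f_t(x_t^*)=0$ by Assumption 3. Boundary points follow by another limit. ∎

## Appendix B. Proof of Theorem 3

**Parts (a) and (b).** Normalize as in Lemma 2, and let $\zeta=2x-\lambda g$. Then
$$\|x\|^2-\|x^+\|^2=\lambda\langle g,u\rangle\langle\zeta,u\rangle.\tag{13}$$
By Lemma 1, $\zeta=(2H^{-1}-\lambda I)g$, where this matrix has spectrum in $[2-\lambda,2\kappa-\lambda]$. Hence $\|\zeta-(\kappa+1-\lambda)g\|\le(\kappa-1)\|g\|$.

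Set $\Delta=(\kappa+1-\lambda)/\rho-(\kappa-1)$. This number has the sign of $1-\rho\chi$ and is at most $2-\lambda$. Using $\langle g,-v\rangle\ge\|g\|\|v\|/\rho$ and $\|g\|\le\|x\|$, we get
$$\langle\zeta,-v\rangle\ge\Delta\|g\|\|v\|,\qquad\langle\zeta,x\rangle\ge(2-\lambda)\|x\|^2\ge\Delta\|g\|\|x\|.$$

If $\Delta>0$, then $\langle\zeta,u\rangle\ge\Delta\|g\|\ge\Delta\|x\|/\kappa$. By (13) and Lemma 2,
$$\|x^+\|^2\le\Big(1-\frac{\lambda\Delta}{\kappa^2\rho}\Big)\|x\|^2.$$
Now (4) proves (a).

If $\Delta\ge0$, then $\langle\zeta,u\rangle\ge\|x\|^2/(2R)$. So (13) and Lemma 2 give $\|x\|-\|x^+\|\ge\lambda\|x\|^2/(4\kappa\rho R)$. Summing over rounds and using the triangle inequality,
$$\sum_{t=1}^T\|x_t-x_t^*\|^2\le\frac{4\kappa\rho R}\lambda(R+P_T^*).$$
Smoothness then gives (b).

**Part (c).** Take $\alpha=1$. Let $h=(\chi,\sqrt{1-\chi^2})$, and let $Q$ be the reflection of the plane that exchanges $h$ and $-e_1$. Define
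$$H_+^{-1}=\tfrac{\kappa+1}2I+\tfrac{\kappa-1}2Q,$$
so that $H_+$ has eigenvalues $1/\kappa$ and $1$. For small $s>0$, the definition of $\chi$ gives
$$x_+:=sH_+^{-1}h=\big(\tfrac12s\lambda\chi,\ b\big),\qquad b=\tfrac12s(\kappa+1)\sqrt{1-\chi^2}>0.$$
Put $v_+=(-\sqrt{R^2-b^2},\,b)$. Let $x_-$, $v_-$ and $H_-$ be the mirror images under a sign change of the first coordinate. Take $\mathcal K=\mathrm{conv}(B(0,r)\cup\{v_+,v_-\})$ and $f_\pm(x)=\frac12\langle x,H_\pm x\rangle$.

We have $\nabla f_+(x_+)=sh$. As $s\to0$, $\langle-h,v_+\rangle\to\chi R>r$. So, for small $s$, the oracle's unique answer is $v_+$. Then $u=e_1$, and Lemma 2 moves $x_+$ to $x_+-\lambda s\chi e_1=x_-$. By symmetry, $f_-$ moves $x_-$ back to $x_+$. Alternating the two losses costs at least $b^2/(2\kappa)$ per round.

For any $\kappa>1$, the same cycle occurs on the unit disk centered at $(0,b+\sqrt{1-\chi^2})$. For small $s$, this disk contains $x_\pm$ and has the origin in its interior. Its answer to $h$ is $(-\chi,b)$, so again $u=e_1$. ∎

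## Appendix C. Proof of Theorem 4

**Part (a).** Use the construction of Theorem 3(c) with $\lambda=0$. Then $H_+e_2$ is a positive multiple of $h$. Also $2\kappa H_+=(\kappa+1)I-(\kappa-1)Q$, so
$$2\kappa H_+e_1=(\kappa+1)e_1+(\kappa-1)h.$$
For $a\ge0$, the gradient of $f_+$ at $(a,b)$ is therefore a nonzero, nonnegative combination of $e_1$ and $h$. For small $b$, the point $v_+$ is the unique answer to both $e_1$ and $h$, and hence to this gradient.

Start at $(0,b)$. Play $f_+$ when the first coordinate of $x_t$ is nonnegative, and $f_-$ otherwise. By induction, all answers and decisions lie on the segment $[v_+,v_-]$. Every round costs at least $b^2/(2\kappa)$.

**Part (b).** Let $d=K+1$, $r=1/(4\sqrt d)$ and $b=r/4$. Write points as $(a,y)\in\mathbb R\times\mathbb R^d$. Put
$$\mathcal F=\{(b,y):\|y\|_1\le1\},\qquad\mathcal K=\mathrm{conv}(B(0,r)\cup\mathcal F).$$
Then $\mathcal K\subseteq B(0,\rho r)$, since $\rho r\ge5/4$. Start in $\mathcal F$.

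Given $x_t=(b,y)\in\mathcal F$, choose $h\in\{\pm d^{-1/2}\}^d$ with $h_iy_i\le0$ for all $i$. Set
$$f_t(a,y)=\tfrac12a^2+\tfrac12\|y-ah\|^2.$$
Its minimizer is the origin, and its Hessian has eigenvalues $1$ and $(3\pm\sqrt5)/2$. Its condition number is thus below $7$.

Suppose that the current point $(b,y)$ is a convex combination of $x_t$ and fewer than $d$ vertices of $\mathcal F$. Some coordinate $i$ is zero in all these vertices, so $h_iy_i\le0$ still holds there. Hence $\xi=y-bh$ satisfies $\|\xi\|_\infty\ge b/\sqrt d$. The gradient $g=(b-\langle h,\xi\rangle,\,\xi)$ then obeys
$$\|g\|\le b+2\|\xi\|\le3\sqrt d\,\|\xi\|_\infty.$$
The best vertex $v$ of $\mathcal F$ has
$$\langle-g,v\rangle\ge\|\xi\|_\infty-b\|g\|\ge\big(\tfrac43r-\tfrac14r\big)\|g\|>r\|g\|.$$
So the oracle again returns a vertex of $\mathcal F$. The player never leaves $\mathcal F$ and pays at least $b^2/2$ per round. ∎

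## Appendix D. Proof of Theorem 5

Let $\gamma=r^2/D^2$, $g_t=\nabla f_t(x_t)$ and $d_t=x_t-x_t^*$. Lemma 1 gives $\|g_t\|\le\alpha D$ and $\|g_t\|^2\le\alpha\langle g_t,d_t\rangle$.

We first show by induction that
$$\|p_t\|\le D,\qquad\|\xi_{t+1}\|^2\le(1-\gamma)\|p_t\|^2.\tag{14}$$
Clearly $\|p_1\|\le D$. Suppose that $\|p_t\|\le D$. The second inequality is trivial after a reset. Otherwise, $\sigma_t$ minimizes $\|p_t-\sigma(v_t-x_t)\|$ over $[0,1]$. Comparing with $\sigma=r\|p_t\|/D^2\le1$ gives
$$\|\xi_{t+1}\|^2\le\|p_t\|^2-2\sigma r\|p_t\|+\sigma^2D^2=(1-\gamma)\|p_t\|^2.$$
Then $\|p_{t+1}\|\le(1-\gamma/2)D+\gamma D/8\le D$, which completes the induction.

Next, we have
$$\|x_{t+1}+\xi_{t+1}-x_t^*\|\le\|d_t+p_t\|.\tag{15}$$
Without a reset, this is an equality. With a reset, Assumption 3 gives $\langle p_t,v_t\rangle\ge\langle p_t,x_t^*\rangle+r\|p_t\|$. The reset condition then implies $\langle p_t,d_t\rangle\ge0$, so $\|d_t\|\le\|d_t+p_t\|$.

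Define $\Phi_t(y)=\|x_t+\xi_t-y\|^2+\|\xi_t\|^2$. By (14) and (15),
$$\Phi_{t+1}(x_t^*)-\Phi_t(x_t^*)\le-2\eta\langle g_t,d_t\rangle+(2-\gamma)\|p_t\|^2-2\|\xi_t\|^2.$$
Young's inequality gives $\|p_t\|^2\le(1+\gamma/4)\|\xi_t\|^2+(1+4/\gamma)\eta^2\|g_t\|^2$, and hence
$$(2-\gamma)\|p_t\|^2\le\Big(2-\frac\gamma2\Big)\|\xi_t\|^2+\frac{8\eta^2}\gamma\|g_t\|^2.$$
The last term is at most $\eta\langle g_t,d_t\rangle$, because $8\alpha\eta=\gamma$. Therefore
$$\Phi_{t+1}(x_t^*)-\Phi_t(x_t^*)\le-\eta\langle g_t,d_t\rangle-\frac\gamma2\|\xi_t\|^2.\tag{16}$$
Each $\Phi_t$ is $4D$-Lipschitz on $\mathcal K$, and $\Phi_1(x_1^*)\le D^2$. Summing (16) and using convexity gives $\eta\,\mathrm{Reg}_T\le D^2+4DP_T^*$, which is the first bound.

Under Assumption 2, we have $\langle g_t,d_t\rangle\ge\beta\|d_t\|^2$. Since $\Phi_t(x_t^*)\le2\|d_t\|^2+3\|\xi_t\|^2$ and $3\eta\beta\le\gamma$, inequality (16) implies
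$$\Phi_{t+1}(x_t^*)\le(1-\eta\beta/2)\,\Phi_t(x_t^*).$$
The function $\sqrt{\Phi_{t+1}}$ is $1$-Lipschitz, so (4) applies to $\phi_t=\sqrt{\Phi_t(x_t^*)}$ with $\omega=1-\eta\beta/4$. Finally, $\|d_t\|^2\le2\phi_t^2$, and so
$$\mathrm{Reg}_T\le\alpha\sum_{t=1}^T\phi_t^2\le\frac{16\alpha(D^2+S_T^*)}{(\eta\beta)^2}=2^{10}\alpha\kappa^2(D/r)^4(D^2+S_T^*).\qquad∎$$
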